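# Best Arm Identification in Random Linear Bandits: The Top $d$ Gaps Are Tight up to a Factor of 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Tao, Blanco and Zhou (2018) identify the best of $N$ arms in a $d$-dimensional linear bandit using $H=\sum_{i=2}^d\Delta_i^{-2}$ pulls, up to logarithmic factors. On specially built arm sets, the instance-optimal complexity $\rho^*$ is far below $H$. We show that this does not happen on random arm sets of subexponential size, even when the parameter $\theta$ is chosen after the arms.

For $d\le N\le e^{o(d)}$ independent arms that are uniform on the sphere, or are normalized vectors of i.i.d. centered subgaussian entries, we determine $\rho^*$ within a factor $1+o(1)$, with high probability and for all $\theta$ at once. The formula involves only $N$, $d$ and the gaps. It implies $\rho^*\ge(3/4-o(1))H$. For spherical arms with $N/d\to\infty$, the constant $3/4$ is sharp, and $\rho^*/H\to1$ when $\theta$ is fixed in advance. We also give constant-factor bounds for any number of spherical arms, and a lower bound for Gaussian perturbations of arbitrary arm sets.

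## 1. Introduction

In an ordinary multi-armed bandit, the reward gaps determine how hard it is to find the best arm. In a linear bandit the geometry matters as well, because a poor arm may be the most informative one to pull. Tao et al. (2018) proved an upper bound that ignores the geometry and uses only the gaps of the top $d$ arms. They ended by asking about instance-wise optimality.

In this paper, we ask how much such a bound loses on a typical arm set. Our model includes the random unit vectors of their second synthetic experiment, a benchmark reused by Fiez et al. (2019) and Degenne et al. (2020). That experiment builds $\theta$ from the arms, so we seek statements that hold for all $\theta$ simultaneously.

**Problem formulation.** There are $N\ge d$ known arms in $\mathbb R^d$. Pulling $x$ returns $x^{\mathrm T}\theta$ plus independent $\mathcal N(0,1)$ noise. We consider only parameters $\theta$ with a unique best arm. Given $\theta$, we label the arms $x_1,\dots,x_N$ by decreasing mean and put $\Delta_i=(x_1-x_i)^{\mathrm T}\theta$.

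An *allocation* is a vector $n\in[0,\infty)^N$. Its size is $\sum_i n_i$ and its design matrix is $A(n)=\sum_i n_ix_ix_i^{\mathrm T}$. The complexity introduced by Soare et al. (2014) can be written as

$$\rho^*=\min\Big\{\sum_i n_i\ :\ \|x_1-x_i\|^2_{A(n)^{-1}}\le\Delta_i^2\ \text{ for all } i\ge2\Big\}.\tag{1}$$

**Previous results.** For bounded arms and bounded $\theta$, the algorithm ALBA of Tao et al. (2018) succeeds with probability $1-\delta$ using

$$O\Big(\sum_{i=2}^d\Delta_i^{-2}\big(\ln\delta^{-1}+\ln N+\ln\ln\Delta_i^{-1}\big)\Big)\tag{2}$$

pulls. Later algorithms attain $\rho^*$ up to logarithmic factors and additive terms (Fiez et al., 2019; Katz-Samuels et al., 2020). As $\delta\to0$, the optimal expected number of pulls is asymptotic to $2\rho^*\ln\delta^{-1}$ (Jedra & Proutière, 2020; Degenne et al., 2020).

These results leave $\rho^*$ as an optimization problem over the arm vectors. The comparisons with $H$ that we know of use constructed instances. The two quantities have the same order on an orthonormal basis. Their ratio can be unbounded when competing arms are nearly parallel (Soare et al., 2014; see also Balagopalan et al., 2026).

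**Our contribution and techniques.** Let $\mathrm{hm}(z)=N/\sum_i z_i^{-1}$ be the harmonic mean of $z\in(0,\infty)^N$. Define

$$\Psi=\inf\Big\{\sum_{i=1}^N z_i-(N-d)\,\mathrm{hm}(z)\ :\ \frac1{z_1}+\frac1{z_i}\le\Delta_i^2\ \text{ for all } i\ge2\Big\}.\tag{3}$$

Without the harmonic mean, this is the allocation program of an ordinary Gaussian bandit (Garivier & Kaufmann, 2016). For random arms with $\ln N=o(d)$, we prove that with high probability

$$\rho^*=(1\pm o(1))\,\Psi\qquad\text{for every }\theta.$$

This is Theorem 6. In the same setting it has three consequences.

- Every $\theta$ satisfies $\rho^*\ge(3/4-o(1))H$. For spherical arms we find the sharp constant for each ratio $N/d$, and it tends to $3/4$ as $N/d\to\infty$ (Corollary 11).
- On every instance, an algorithm that is $\delta$-correct for all parameters needs $(3/2-o(1))H\ln\frac1{2.4\delta}$ pulls (Corollary 12). This matches the order of (2) whenever $\ln\delta^{-1}$ is its largest logarithm.
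- For spherical arms with $N/d\to\infty$ and $\theta$ fixed in advance, $\rho^*/H\to1$ in probability (Corollary 13).

Section 5 removes the restriction on $N$ at the cost of constants. For spherical arms, $\inf_\theta\rho^*/H$ has order $N^{-4/(d-1)}$ with constant probability. An unbounded improvement over $H$ therefore needs $\ln N\gg d$.

The main tool is Lemma 8. It says that, under any regularized allocation, almost every arm is estimated as though it had received its own pulls plus a common number $g$ of free pulls. The lemma holds for all allocations at once, so it applies to an allocation optimized after seeing the arms. Its exceptional arms could be the ones with the smallest gaps, and we treat those by a separate argument.

### 1.1. Related Work

**Relation to worst-case lower bounds.** Yang & Tan (2022) prove fixed-budget lower bounds involving the top $d$ gaps by embedding ordinary bandits. Maiti et al. (2026) fix the arm set and study the worst case over $\theta$. Our lower bound holds at each $\theta$ for one random arm set.

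**Relation to random matrix theory.** For weights chosen independently of the vectors, Lemma 8 is the classical leave-one-out calculation behind the Marchenko–Pastur equation (Marchenko & Pastur, 1967; Silverstein & Bai, 1995). Tse & Hanly (1999) used that calculation for power control with random signature sequences. We need uniformity over weights that depend on the vectors. We obtain it by leaving out a block of arms and applying Maurey's sampling argument (Pisier, 1981).

**Relation to smoothed analysis.** The perturbation model of Section 5 follows Spielman & Teng (2004). Kannan et al. (2018) used such a model to study the regret of greedy contextual bandit algorithms.

## 2. Preliminaries

For $A\succeq0$, let $\|u\|_A^2=u^{\mathrm T}Au$. Let $\|y\|^2_{A^{-1}}$ be the least $V$ such that $(y^{\mathrm T}u)^2\le V\|u\|_A^2$ for all $u$, or $\infty$ if there is none. This is the usual quantity when $A$ is invertible, and $\|x_i\|^2_{A(n)^{-1}}\le1/n_i$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

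For a sequence of at most $d$ arms, let $u_1,u_2,\dots$ be its Gram–Schmidt orthonormalization. Let $P_j$ be the projection onto the span of $u_1,\dots,u_{j-1}$, and let $r_j$ be the distance of the $j$-th arm from this span. If $r_j=0$, a fixed rule chooses $u_j$ orthogonal to the earlier vectors. Summation by parts shows that for $w_2\ge\dots\ge w_m\ge0$,

$$\sum_{j=2}^k r_j^2\ge c(k-1)\ \text{ for all }k\le m\quad\Longrightarrow\quad\sum_{j=2}^m r_j^2w_j\ge c\sum_{j=2}^m w_j.\tag{4}$$

**Definition 1 (Random Arms).** *Fix a subgaussian law with mean zero and variance one. Random arms are independent copies of $\zeta/\|\zeta\|$, where $\zeta\in\mathbb R^d$ has i.i.d. entries with this law. If $\zeta=0$, we use a fixed unit vector. When the law is Gaussian, the arms are called spherical.*

Until Section 5, the arms are random, $d\to\infty$, $N\ge d$ and $\ln N=o(d)$. "With high probability" (w.h.p.) means with probability tending to one. We set

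$$\beta=\sqrt{1-d/N},\qquad D=2N(1-\beta)=\frac{2d}{1+\beta}\in[d,2d].$$

**Proposition 2 (Quadratic Forms).** *For each $\gamma>0$ there is $c>0$ such that, for large $d$ and every symmetric $B$ with $\|B\|\le1$, a random arm $x$ satisfies*
$$\Pr\big[|x^{\mathrm T}Bx-\operatorname{tr}(B)/d|>\gamma\big]\le e^{-cd}.$$

This is the Hanson–Wright inequality (Rudelson & Vershynin, 2013) applied to $\zeta^{\mathrm T}B\zeta$ and to $\zeta^{\mathrm T}\zeta$.

**Proposition 3 (Smallest Eigenvalue).** *For each $\epsilon>0$ there is $c\in(0,1]$ such that, if $\beta\ge\epsilon$, then w.h.p. $\frac1N\sum_i x_ix_i^{\mathrm T}\succeq\frac cdI$.*

Indeed, by Theorem 1.1 of Rudelson & Vershynin (2009), the unnormalized vectors form a matrix with smallest singular value $\Omega(\sqrt N-\sqrt d)$ w.h.p. Their squared norms are all at most $2d$ w.h.p.

**Proposition 4 (Change of Measure; Kaufmann et al., 2016).** *Let $\delta<0.4$. Suppose an event determined at a bounded stopping time has probability at least $1-\delta$ under $\theta$ and at most $\delta$ under $\theta-u$. If $\bar n_i$ is the expected number of pulls of $x_i$ by that time under $\theta$, then $\|u\|^2_{A(\bar n)}\ge2\ln\frac1{2.4\delta}$.*

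We use the following *counting bound* repeatedly. Reveal $k$ arms in order, and suppose each is bad with conditional probability $e^{-\Omega(d)}$. For fixed $\gamma>0$, the probability that more than $\gamma k$ are bad is at most $2^ke^{-\Omega(\gamma kd)}$. Since $\ln N=o(d)$, this remains $o(1)$ after a union bound over $N^{O(k)}$ choices of indices and a sum over $k\ge1$.

**Lemma 5.** *Fix $\mu,\gamma,\xi\in(0,1)$. W.h.p. the following hold.*

*(a) $|x_i^{\mathrm T}x_j|\le\mu$ for all $i\ne j$.*

*(b) Every sequence of $k\le\gamma d$ distinct arms has $\sum_{j=2}^k(1-r_j^2)\le3\gamma(k-1)$.*

*(c) For every such sequence, at most $\xi d$ other arms $x$ have $\|P_{k+1}x\|^2>2\gamma$.*

*Proof.* For (a), condition on $x_j$, apply Proposition 2 to $B=x_jx_j^{\mathrm T}$, and take a union bound.

For (b), call the $j$-th arm $x$ bad if $1-r_j^2=x^{\mathrm T}P_jx>2\gamma$. By Proposition 2 and the counting bound, at most $\gamma(k-1)$ arms are bad. A bad arm contributes at most $1$ and any other at most $2\gamma$.

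For (c), fix the sequence and $\lceil\xi d\rceil$ other arms. They all exceed the threshold with probability $e^{-\Omega(d^2)}$, and there are $N^{O(d)}$ choices. □

## 3. Main Theorems on Random Arms

### 3.1. The New Formula

**Theorem 6.** *Consider random arms with $d\to\infty$, $N\ge d$ and $\ln N=o(d)$. For each fixed $\epsilon>0$, w.h.p. every $\theta$ with a unique best arm satisfies*
$$(1-\epsilon)\Psi\le\rho^*\le(1+\epsilon)\Psi.$$

We first rewrite $\Psi$. Let $\Gamma(z)$ be the objective in (3). For $0<v<\Delta_2^2$, define $w(v)$ by $w_1=1/v$ and $w_i=1/(\Delta_i^2-v)$ for $i\ge2$. Put

$$\varphi(w,t)=\frac{(w-t)_+^2}{w},\qquad F(w)=\min_{t\ge0}\Big\{Dt+\sum_{i=1}^N\varphi(w_i,t)\Big\},$$

with $\varphi(0,t)=0$. The function $\varphi$ is homogeneous of degree one and nondecreasing in $w$, and $w-2t\le\varphi(w,t)\le w$. Any minimizing $t$ satisfies $t\le F(w)/d$.

**Lemma 7.** *(a) $F(z)\le\Gamma(z)$ for all $z$, and $\Psi=\inf_vF(w(v))$.*

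*(b) If $p_i\ge0$ and $\sum_ip_i\le D/2$, then $F(w)\ge\sum_i(2p_i-p_i^2)w_i$.*

*Proof.* We have
$$Dt+\sum_i\frac{(z_i-t)^2}{z_i}=\sum_iz_i-2N\beta t+t^2\sum_iz_i^{-1}.$$
Since $N^2\beta^2=N(N-d)$, the minimum over $t\ge0$ is $\Gamma(z)$. Hence $F\le\Gamma$.

A vector $z$ is feasible in (3) exactly when $z\ge w(v)$ for some $v$. The minimum of $(z_i-t)^2/z_i$ over $z_i\ge w_i$ is $\varphi(w_i,t)$. This proves (a).

Part (b) follows by summing $\varphi(w_i,t)\ge2p_i(w_i-t)-p_i^2w_i$. □

### 3.2. The Key Lemma

**Lemma 8.** *Fix $K\ge1$ and $\xi\in(0,1)$. W.h.p. the following holds for every allocation $n$ of size at most $Kd$. Put $R=(I+A(n))^{-1}$ and $g=d/\operatorname{tr}R$. Then $1\le g\le K+1$, and all but at most $\xi d$ arms satisfy*

$$\Big|x_i^{\mathrm T}Rx_i-\frac1{n_i+g}\Big|\le\xi.\tag{5}$$

*Moreover,*

$$\Big|\sum_i\frac{n_i}{n_i+g}-d+\frac dg\Big|\le(K+1)\xi d.\tag{6}$$

*Proof.* The number $g$ is the harmonic mean of the eigenvalues of $I+A(n)$, so $1\le g\le K+1$.

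Set $\gamma=(\xi^2/31)^2$ and $m=\lfloor\gamma d\rfloor$. For a sequence $S$ of $m$ distinct arms, let $X$ be the matrix with these columns and $U$ its Gram–Schmidt orthonormalization. By Lemma 5(b),

$$\|X-U\|_F^2=\sum_j(2-2r_j)\le6\gamma m.\tag{7}$$

Leave these arms out and define
$$A_0=\sum_{i\notin S}n_ix_ix_i^{\mathrm T},\qquad R_0=(I+A_0)^{-1},\qquad s_0=\operatorname{tr}(R_0)/d.$$
We use two claims, which are proved below.

**Claim 9.** *W.h.p., $\|U^{\mathrm T}R_0U-s_0I\|_F\le10\sqrt{\gamma m}$ for all such $S$ and $n$.*

**Claim 10.** *Suppose (7) and the bound in Claim 9 hold, and $n_i\le1/\xi$ for all $i\in S$. Then the left sides of (5), summed over $S$, total at most $31m\sqrt\gamma/\xi=\xi m$.*

Both numbers compared in (5) lie in $[0,1/n_i]$, so an arm violating (5) has $n_i\le1/\xi$. If $m$ arms violated (5), they would contradict Claim 10. Since $m\le\xi d$, the assertion about (5) follows.

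For (6), note that $\sum_in_ix_i^{\mathrm T}Rx_i=\operatorname{tr}(I-R)=d-d/g$. Replacing the $i$-th term by $n_i/(n_i+g)$ changes it by at most $\xi n_i$ if (5) holds, and by at most $1$ otherwise. □

*Proof of Claim 9.* We first replace $A_0$ by a member of a small family. Consider a random matrix that equals $Kd\,x_ix_i^{\mathrm T}$ with probability $n_i/(Kd)$ for each $i\notin S$, and zero otherwise. Its mean is $A_0$. The average of $\ell$ independent copies has mean squared Frobenius distance at most $K^2d^2/\ell$ from $A_0$.

Take $\ell=\lceil K^2d^2/(\gamma m)\rceil=O(m)$. Then some multiset $\mathcal I$ of at most $\ell$ indices outside $S$ satisfies
$$\|\tilde A-A_0\|_F\le\sqrt{\gamma m},\qquad\text{where }\tilde A=\frac{Kd}\ell\sum_{i\in\mathcal I}x_ix_i^{\mathrm T}.$$
Put $\tilde R=(I+\tilde A)^{-1}$ and $B=\tilde R-(\operatorname{tr}\tilde R/d)I$. The resolvent identity gives $\|\tilde R-R_0\|_F\le\sqrt{\gamma m}$, and so
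$$\|U^{\mathrm T}R_0U-s_0I\|_F\le\|U^{\mathrm T}BU\|_F+2\sqrt{\gamma m}.$$

Now fix the indices in $S$ and $\mathcal I$, and condition on the arms in $\mathcal I$. Then $B$ is fixed, with trace zero and norm at most one. Reveal the arms of $S$ in order. Call the $j$-th arm $x$ good if
$$\|P_jx\|^2\le2\gamma,\qquad\|P_jBx\|^2\le2\gamma,\qquad|x^{\mathrm T}Bx|\le\gamma.$$
By Proposition 2, each arm is bad with conditional probability $e^{-\Omega(d)}$. There are $N^{O(m)}$ pairs $(S,\mathcal I)$. By the counting bound, w.h.p. every pair has at most $\gamma m$ bad arms.

A good arm has $\|x-u_j\|\le2\sqrt\gamma$. Hence $\|P_jBu_j\|\le4\sqrt\gamma$ and $|u_j^{\mathrm T}Bu_j|\le5\sqrt\gamma$. For a bad arm, both quantities are at most one. Therefore
$$\|U^{\mathrm T}BU\|_F^2=\sum_j\big[(u_j^{\mathrm T}Bu_j)^2+2\|P_jBu_j\|^2\big]\le57\gamma m+3\gamma m<64\gamma m.\qquad\square$$

*Proof of Claim 10.* Let $W=\operatorname{diag}(n_i)_{i\in S}$ and $R'=(R_0^{-1}+UWU^{\mathrm T})^{-1}$. Index the columns of $U$ by $S$. By the resolvent identity and (7),
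$$\|R-R'\|_*\le\|XWX^{\mathrm T}-UWU^{\mathrm T}\|_*\le2\xi^{-1}\sqrt m\,\|X-U\|_F\le5m\sqrt\gamma/\xi.$$
It follows that

$$\sum_{i\in S}|x_i^{\mathrm T}Rx_i-u_i^{\mathrm T}R'u_i|\le2\sqrt m\,\|X-U\|_F+\|R-R'\|_*\le10m\sqrt\gamma/\xi.\tag{8}$$

Put $G=U^{\mathrm T}R_0U$ and $Z=U^{\mathrm T}R'U$. The Woodbury identity gives $Z=(G^{-1}+W)^{-1}$, and thus
$$Z-(s_0^{-1}I+W)^{-1}=(I-ZW)(G-s_0I)(I+s_0W)^{-1}.$$
Since $\|Z\|\le1$, the right side has Frobenius norm at most $20\sqrt{\gamma m}/\xi$. Its diagonal therefore gives

$$\sum_{i\in S}\Big|u_i^{\mathrm T}R'u_i-\frac{s_0}{1+n_is_0}\Big|\le20m\sqrt\gamma/\xi.\tag{9}$$

Finally, $R_0-R$ has rank at most $m$ and norm at most one, so $|s_0-1/g|\le\gamma$. The map $s\mapsto s/(1+n_is)$ is 1-Lipschitz, so replacing $s_0$ by $1/g$ costs at most $\gamma m$. Adding this to (8) and (9) proves the claim. □

### 3.3. The Lower Bound for Every Parameter

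Fix $\epsilon\in(0,1/10)$, and set $K=\epsilon^{-2}$, $\xi=\epsilon^4/6$ and $\mu=\xi/3$. Assume the events of Lemma 8 and of Lemma 5 with $\gamma=\epsilon$. Neither event depends on $\theta$. In this subsection and the next, $O(\cdot)$ hides absolute constants.

Take any $\theta$ and any allocation $n$ feasible in (1). Let $Q$ be its size and $A=A(n)$. By rescaling $\theta$ and $n$, we may assume $Q=Kd$. We will find $v$ with $F(w(v))\le(1+O(\epsilon))Q$. By Lemma 7(a), this proves the lower bound in Theorem 6.

**Step 1: separating the best arm.** For $u\perp x_1$ and $a\in\mathbb R$, Lemma 5(a) gives
$$\|ax_1-u\|_A^2=n_1a^2+\sum_{j\ge2}n_j(a\,x_j^{\mathrm T}x_1-x_j^{\mathrm T}u)^2\le(n_1+2\mu Q)a^2+(1+\mu)\|u\|_A^2.$$
Also $(x_1-x_i)^{\mathrm T}(ax_1-u)=a(1-x_i^{\mathrm T}x_1)+x_i^{\mathrm T}u$. Using these test vectors in (1) and optimizing over $a$ and $u$, we get
$$\Delta_i^2\ge v+\frac{V_i}{1+\mu},\qquad\text{where }v=\frac{(1-\mu)^2}{n_1+2\mu Q},\quad V_i=\sup_{u\perp x_1}\frac{(x_i^{\mathrm T}u)^2}{\|u\|_A^2}>0.$$
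Thus $w=w(v)$ is well defined, and

$$w_1\le n_1+O(\epsilon Q),\qquad w_iV_i\le1+\mu\quad(i\ge2).\tag{10}$$

**Step 2: the leading and exceptional arms.** Let $m=\lfloor\epsilon d\rfloor$, orthonormalize $x_1,\dots,x_m$, and put $P=P_{m+1}$. Take $R$ and $g$ from Lemma 8. Let $q=Rx_1/\sqrt{x_1^{\mathrm T}Rx_1}$, which has norm at most one.

Let $E$ consist of the indices $i>m$ for which (5) fails, or $\|Px_i\|^2>2\epsilon$, or $(x_i^{\mathrm T}q)^2>\xi$. Any $\lceil2/\xi\rceil$ arms have a Gram matrix of norm below $2$, so fewer than $\lceil2/\xi\rceil$ arms meet the last condition. Hence $|E|\le3\xi d$ for large $d$. The set $J=\{1,\dots,m\}\cup E$ has size at most $2\epsilon d$.

For $2\le j\le m$, testing $V_j$ with $u_j$ gives $w_jr_j^2\le(1+\mu)\|u_j\|_A^2$. We also have $\|u_1\|_A^2\ge n_1$. By Lemma 5(b) and (4),

$$(1-3\epsilon)\sum_{j=2}^mw_j\le(1+\mu)\big(\operatorname{tr}(PA)-n_1\big).\tag{11}$$

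Since $\operatorname{tr}(PA)\le Q$ and $w_2\ge w_3\ge\cdots$, this implies $w_i\le3K/\epsilon$ for $i>m$. In particular, $\sum_{i\in E}w_i=O(\epsilon Q)$. By the definition of $E$,
$$\operatorname{tr}(PA)=\sum_in_i\|Px_i\|^2\le\sum_{i\in J}n_i+2\epsilon Q.$$
Combining these facts with (10) and (11) yields

$$\sum_{i\in J}w_i\le\sum_{i\in J}n_i+O(\epsilon Q).\tag{12}$$

**Step 3: the remaining arms.** Put $z_i=n_i+g$ for every $i$. Since $A\preceq R^{-1}$,
$$V_i\ge\sup_{u\perp x_1}\frac{(x_i^{\mathrm T}u)^2}{u^{\mathrm T}R^{-1}u}=x_i^{\mathrm T}Rx_i-(x_i^{\mathrm T}q)^2.$$
For $i\notin J$, this is at least $1/z_i-2\xi$. By (10),
$$w_i/z_i\le1+\mu+2\xi w_i\le1+2\epsilon\qquad(i\notin J).$$

Let $t$ attain $F(z)$, and use $(1+2\epsilon)t$ in the definition of $F(w)$. For indices in $J$, apply $\varphi(w_i,\cdot)\le w_i$, then (12), then $n_i\le\varphi(z_i,t)+2t$. This gives

$$F(w)\le(1+2\epsilon)F(z)+2t|J|+O(\epsilon Q)\le(1+6\epsilon)\Gamma(z)+O(\epsilon Q).\tag{13}$$

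**Step 4: accounting for the free pulls.** Put $s=\sum_iz_i^{-1}$. By (6) and $(K+1)\xi\le1/g$,
$$gs=N-\sum_i\frac{n_i}{n_i+g}\le N-d+\frac{2d}g.$$
The difference $\Gamma(z)-Q=Ng-N(N-d)/s$ is at most $Ng$. Since $s\ge N^2/(Q+Ng)$, it also satisfies
$$\Gamma(z)-Q=\frac{N(gs-N+d)}s\le\frac{2dN}{gs}\le2d+\frac{2dQ}{Ng}.$$
The smaller of these two bounds is at most $2d+\sqrt{2dQ}=O(\epsilon Q)$. With (13), this gives $F(w)\le(1+O(\epsilon))Q$. □

### 3.4. A Matching Allocation

Fix $\epsilon\in(0,1/10)$. Take any $\theta$ and $v$, and let $w=w(v)$. Let $w'$ be $w$ with its first coordinate set to zero. From $w_1\le\varphi(w_1,t)+2t$ we get
$$w_1+F(w')\le(1+2/d)F(w).$$
We construct an allocation of size at most $(1+O(\epsilon))F(w')$ whose design matrix $A$ satisfies

$$\|x_i\|_{A^{-1}}^2\le(1+O(\epsilon))/w_i\qquad(i\ge2).\tag{14}$$

This suffices. After adding $w_1$ pulls of $x_1$, Cauchy–Schwarz bounds the left side of the $i$-th constraint in (1) by
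$$1/w_1+\|x_i\|_{A^{-1}}^2\le(1+O(\epsilon))\Delta_i^2.$$
Scaling the allocation by $1+O(\epsilon)$ makes it feasible, and we then take the infimum over $v$.

Let $t$ attain $F(w')$. If $t=0$, allocate $w_i'$ to each arm $i$. Otherwise put $z_i=\max(w_i',t)$. Stationarity in $t$ gives $\sum_it/z_i=N\beta$. Set $g_0=\beta t$ and $n_i=z_i-g_0$. Direct substitution gives

$$\sum_in_i=F(w'),\qquad\sum_i\frac{n_i}{z_i}=d,\qquad\sum_i\frac{g_0}{z_i}=N\beta^2,\qquad\frac{n_i}{z_i}\ge1-\beta.\tag{15}$$

If $\beta<\epsilon$, then $N\le2d$ and $Ng_0\le2\epsilon F(w')$. Allocating $z_i$ to each arm $i$ then meets both requirements.

Suppose $\beta\ge\epsilon$. Take $c$ from Proposition 3, put $K=1/(c\epsilon)$, and rescale so that $F(w')=Kd$. Then $g_0\le K$. Apply Lemma 8 to $n$ with a constant $\xi<\epsilon^3/(2K+2)$.

We claim that $g\ge(1-\epsilon)g_0$. Otherwise (15) would give
$$\sum_i\frac{n_i}{n_i+g}-d=\sum_i\frac{n_i(g_0-g)}{(n_i+g)z_i}\ge\epsilon\sum_i\frac{n_i}{z_i}\cdot\frac{g_0}{z_i}\ge\epsilon(1-\beta)N\beta^2\ge\frac{\epsilon^3d}2,$$
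which contradicts (6). Hence $n_i+g\ge(1-\epsilon)z_i$ for every $i$.

Start from $n$ and spread $\epsilon Kd$ further pulls evenly over all arms. By Proposition 3, this adds at least $I$ to the design matrix. Also give $g_0$ further pulls to each arm that violates (5), at total cost at most $\xi Kd$. We check (14) in three cases.

- An arm violating (5) now has at least $z_i$ pulls.
- An arm with $z_i>K/\epsilon$ has at least $n_i\ge(1-\epsilon)z_i$ pulls.
- Every other arm has $\|x_i\|^2_{A^{-1}}\le x_i^{\mathrm T}Rx_i\le\frac1{(1-\epsilon)z_i}+\xi\le\frac{1+O(\epsilon)}{z_i}$.

Since $z_i\ge w_i$ for $i\ge2$, this proves (14) and completes the proof of Theorem 6. □

## 4. Comparison with the Top $d$ Gaps

### 4.1. The Sharp Constant

Let $T=\min_v\sum_{i=1}^dw_i(v)$. This is the value of (1) for an ordinary bandit consisting of the top $d$ arms. Taking $v=a\Delta_2^2$ gives $T\le\Delta_2^{-2}/a+H/(1-a)$, so

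$$H\le T\le(\sqrt H+\Delta_2^{-1})^2\le4H.\tag{16}$$

Define $c_*=1-\big(\frac\beta{1+\beta}\big)^2$. It equals $1$ at $N=d$ and decreases to $3/4$ as $N/d\to\infty$.

**Corollary 11.** *Under the assumptions of Theorem 6, for each fixed $\epsilon>0$, w.h.p. every $\theta$ satisfies*
$$(c_*-\epsilon)T\le\rho^*\le(1+\epsilon)T.$$
*In particular, $\rho^*\ge(3/4-\epsilon)H$. For spherical arms, $\inf_\theta\rho^*/H-c_*\to0$ in probability.*

*Proof.* Put $p=1/(1+\beta)$, so that $dp=D/2$ and $2p-p^2=c_*$. Lemma 7(b), with weight $p$ on each of the top $d$ arms, gives $\Psi\ge c_*T$.

At the minimizer defining $T$, we have $w_1^2=\sum_{i=2}^dw_i^2$, so $w_1\ge w_d$. Set $z_i=w_i$ for $i\le d$ and $z_i=w_d$ for $i>d$. This vector is feasible in (3) and has $\mathrm{hm}(z)\ge w_d$. Hence $\Psi\le T$. Theorem 6 now gives the two inequalities.

For sharpness, note that spherical arms are almost surely in general position. If $N>d$, let $\theta_0$ be an outer normal to a facet of their convex hull. If $N=d$, let $\theta_0=0$. Exactly $d$ linearly independent arms $x_1,\dots,x_d$ are optimal for $\theta_0$.

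Choose $u$ with $x_1^{\mathrm T}u=1$ and $x_i^{\mathrm T}u=0$ for $2\le i\le d$, and let $\theta=\theta_0+\eta u$. As $\eta\downarrow0$, we have $\Delta_2=\dots=\Delta_d=\eta$, while the other gaps stay bounded away from zero. With $v=\eta^2/\sqrt d$ and $t=(1-p)w_2$,
$$\limsup_{\eta\downarrow0}\eta^2\Psi\le\sqrt d+\frac{2dp(1-p)+dp^2}{1-d^{-1/2}}=(c_*+o(1))d.$$
Since $\eta^2H=d-1$, Theorem 6 finishes the proof. □

### 4.2. Sample Complexity

The next statement uses the high-probability notion of sample complexity from Tao et al. (2018). It also allows the algorithm to know a norm bound, as ALBA does.

**Corollary 12.** *Under the assumptions of Theorem 6, for each fixed $\epsilon>0$, w.h.p. the following holds for all $\theta$ and all $\delta<0.4$. Suppose an algorithm errs with probability at most $\delta$ on every parameter. Suppose that on $\theta$ it returns the best arm within $Q$ pulls with probability at least $1-\delta$. Then*
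$$Q\ge\Big(\frac32-\epsilon\Big)H\ln\frac1{2.4\delta}.$$
*If $N\ge2d$ and correctness is required only on a ball of radius $L>\|\theta\|$, the coefficient becomes $\frac32-\epsilon-O\big(\Delta_d^2/(L-\|\theta\|)^2\big)$. The implied constant depends only on the law in Definition 1.*

*Proof.* Stop the algorithm after at most $Q$ pulls, and put $n=\bar n/(2\ln\frac1{2.4\delta})$. Let $h=L-\|\theta\|$, with $h=\infty$ in the unrestricted case.

Apply Proposition 4 to the event that the algorithm has returned $x_1$. It gives $\|u\|^2_{A(n)}\ge1$ whenever $\|u\|<h$ and $(x_1-x_i)^{\mathrm T}u>\Delta_i$. Alternatives with ties are covered by continuity. Hence $A(n)+h^{-2}I$ satisfies every constraint in (1).

When $h=\infty$, this gives $\sum_in_i\ge\rho^*$. Otherwise, Proposition 3 provides an allocation of size $O(d/h^2)$ whose design matrix dominates $h^{-2}I$, so $\sum_in_i\ge\rho^*-O(d/h^2)$. Conclude with Corollary 11 and $d-1\le H\Delta_d^2$. □

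### 4.3. A Parameter Fixed in Advance

**Corollary 13.** *Let the arms be spherical, with $N/d\to\infty$ and $\ln N=o(d)$. Let $\theta$ be a unit vector independent of the arms. Then, in probability,*
$$\rho^*\sim H\sim\frac{d^2}{2\big(\sqrt{\ln N}-\sqrt{\ln(N/d)}\big)^2}.$$

*Proof.* The mean of a random arm has density $f(u)=\Theta(\sqrt d)(1-u^2)^{(d-3)/2}$. Put $\Lambda(u)=-\ln\int_u^1f$.

Consider the range $d^{-1/2}\ll u\ll1$. There the increasing function $-(\ln f)'$ is asymptotic to $du$, and it changes by a factor $1+o(1)$ over intervals of length $O(1/(du))$. Thus $\int_u^1f\sim f(u)/(du)$. This gives $\Lambda'(u)\sim du$ and $\Lambda(u)\sim du^2/2$. Consequently $(\Lambda^{-1})'(y)\sim(2dy)^{-1/2}$ for $1\ll y\ll d$.

The variables $Y_i=\Lambda(x_i^{\mathrm T}\theta)$ are the decreasing order statistics of $N$ standard exponentials. So $Y_1=\ln N+O_P(1)$, the difference $Y_1-Y_2$ is standard exponential, and $Y_i=\ln(N/i)+o_P(1)$ when $i\to\infty$. For a fixed integer $C\ge2$, uniformly over $2\le i\le Cd$,
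$$\Delta_i\sim\sqrt{2/d}\ \frac{Y_1-Y_i}{\sqrt{Y_1}+\sqrt{Y_i}}.$$

Let $\Delta_*=\sqrt{2/d}\,\big(\sqrt{\ln N}-\sqrt{\ln(N/d)}\big)$. The display and the monotonicity of the gaps give three estimates:

- $\Delta_i\sim\Delta_*$ for $d/C\le i\le Cd$;
- $\Delta_i\ge(1/4-o_P(1))\Delta_*$ for $i\ge\sqrt d$;
- $\Delta_*/\Delta_2=O_P(\ln d)$.

Summing over these ranges and letting $C\to\infty$ shows that $H\sim d/\Delta_*^2$ and $\Delta_2^{-2}=o_P(H)$. By (16) and Corollary 11, $\rho^*\le(1+o_P(1))H$.

For the reverse bound, apply Lemma 7(b) with $p_i=1/(2C)$ for $2\le i\le Cd$. It gives $\Psi\ge(1-\frac1{4C}-o_P(1))\,d/\Delta_*^2$. Let $C\to\infty$ and apply Theorem 6. □

## 5. Bounds for Many Arms and for Perturbed Arms

We now allow any $N\ge d\ge2$. A *$\sigma$-perturbed* arm set consists of independent vectors with laws $\mathcal N(a_i,\sigma^2I/d)$, where the centers $a_i$ are arbitrary.

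**Theorem 14.** *Let the arms be $\sigma$-perturbed, or spherical with $\sigma=1$. Put $b=\max_i\|x_i\|$. For every $p\in(0,1/2]$, with probability at least $1-p$, all $\theta$ satisfy*
$$\rho^*\ge\frac{\sigma^2}{2eb^2}\Big(\frac pN\Big)^{4/(d-1)}H.$$

*Proof.* Orthonormalize the top $d$ arms. For an allocation feasible in (1), the test vector $u_j$ gives $r_j^2\le\Delta_j^2\|u_j\|^2_{A(n)}$. Summing over $j$ and using $\operatorname{tr}A(n)\le b^2\sum_in_i$, we get

$$b^2\rho^*\ge\sum_{j=2}^dr_j^2\Delta_j^{-2}.\tag{17}$$

Now fix any sequence of $k$ distinct arms, with $2\le k\le d$. Conditionally on the earlier arms, for $\lambda\ge0$,
$$\mathrm E\exp(-\lambda dr_j^2/\sigma^2)\le(1+2\lambda)^{-(d-j+1)/2}.$$
For perturbed arms, this follows from the Laplace transform of a noncentral chi-square variable. For spherical arms, it follows from Jensen's inequality applied to the squared length of a standard Gaussian vector, given its direction.

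Put $m_k=\sum_{j=2}^k(d-j+1)=(k-1)(2d-k)/2$. Then $m_k\ge k(d-1)/2$ and $m_k\ge(k-1)d/2$. Take $a=e^{-1}(p/N)^{4/(d-1)}$ and $1+2\lambda=1/a$. Markov's inequality gives
$$\Pr\Big[\sum_{j=2}^kr_j^2\le\sigma^2am_k/d\Big]\le(ea)^{m_k/2}\le(p/N)^k.$$
A union bound over all sequences costs at most $\sum_{k\ge2}p^k\le p$. Outside this event, (4) applies with $c=\sigma^2a/2$, and (17) proves the theorem. □

The exponent of $N$ is sharp for spherical arms, and the factor $\sigma^2$ is sharp for perturbed arms.

**Proposition 15.** *(a) There is an absolute constant $C$ such that spherical arms satisfy $\inf_\theta\rho^*/H\le CN^{-4/(d-1)}$ with probability at least $0.9$.*

*(b) For $\sigma\le1/6$, there are $2d-1$ centers in the unit ball and a parameter $\theta$ such that $\rho^*=O(\sigma^2H)$ w.h.p. as $d\to\infty$.*

*Proof.* (a) Let $x,x'$ be the closest pair of arms, and put $y=x-x'$. They are the only optimal arms for the parameter $x+x'$. For $\theta=x+x'+\eta y$, only $\Delta_2$ tends to zero as $\eta\downarrow0$. Hence
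$$\inf_\theta\rho^*/H\le\|y\|^2_{A(\lambda)^{-1}}\quad\text{for every allocation }\lambda\text{ of size one}.$$
Equal weights on $x$ and $x'$ give the bound $4$. This settles the case $N\le C_0^{d-1}$, for any absolute constant $C_0$.

Suppose $N>C_0^{d-1}$, with $C_0$ large. A cap of Euclidean radius $r\le2$ has measure at least $\frac12(r/2)^{d-1}\ge(r/4)^{d-1}$ (Ball, 1997, Lemma 2.3). Take a $1/2$-net of the sphere of size at most $5^d$. With probability at least $0.95$, each of its points has an arm within distance $1/2$. The convex hull of the arms then contains the ball of radius $1/2$. So $y=2\|y\|\sum_i\lambda_ix_i$ for some $\lambda$ of size one, and Jensen's inequality gives $\|y\|^2_{A(\lambda)^{-1}}\le4\|y\|^2$.

For $r=320N^{-2/(d-1)}$, the expected number of pairs of arms within distance $r$ is at least $20$. The indicators of these pairs are pairwise independent. By Chebyshev's inequality, $\|y\|\le r$ with probability at least $0.95$.

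(b) Take the standard basis vectors $e_1,\dots,e_d$ and $d-1$ copies of $(1-\sigma)e_1$ as centers, and let $\theta=e_1$. W.h.p. every perturbation has norm at most $2\sigma$ and first coordinate $o(\sigma)$. Then $H\sim d/\sigma^2$, and $\|x_1-x_i\|\le6\Delta_i$ for every $i\ge2$.

The perturbations of the basis vectors form a matrix of norm at most $3\sigma$ w.h.p. These $d$ arms therefore have smallest singular value at least $1/2$. Allocating $144$ to each of them is feasible in (1), so $\rho^*\le144d$. □

## 6. Conclusion

On random arm sets of subexponential size, the gaps determine $\rho^*$ asymptotically, and no parameter brings it below $3/4-o(1)$ times the sum over the top $d$ gaps. The gap dependence of ALBA is therefore optimal up to a constant on each of these instances.

Our lower bounds concern the coefficient of $\ln\delta^{-1}$. They do not determine the optimal form of the $\ln N$ and $\ln\ln\Delta_i^{-1}$ terms in (2). We have also not found the sharp constant when $\ln N$ is proportional to $d$.
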